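\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{On what the spurious dependence plot of a trade/no trade sequence reveals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-varying trade probability $g$ creates spurious long-run effects in the dependence plot, that is, in the centred sample autocorrelations of the trade/no trade sequence. We ask whether the plot determines $g$. Its limit curve does not, but its sampling noise contains more information. For $n$ independent days, with $g$ of bounded variation and bounded away from 0 and 1, we estimate the function $g(1-g)$ consistently up to time reversal. Only the sample mean and the first $\theta n$ bars are used, for any fixed $\theta>0$, and they may be read with errors $o(n^{-1/2})$. This gives $g$ itself, up to reversal, when it does not cross $1/2$. The result fails for errors of order $n^{-1/2}$, and it fails for a vanishing fraction of the bars. We also show that the complete exact plot determines every non-constant binary sequence, up to time reversal and exchange of the two symbols, unless exactly half of the days are trade days.
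\end{abstract}

\noindent\textit{JEL Classification:} C14; C22; C58.

\section{Introduction}

A change in the unconditional distribution of a time series can look like long memory (Mikosch and St\u{a}ric\u{a} (2004)). Ra\"{\i}ssi (2022) found this effect in the trade/no trade sequence of illiquid stocks, where $a_t=1$ if the price moves on day $t$ and $a_t=0$ otherwise. If the days are independent and $P(a_t=1)=g(t/n)$, the sample autocovariance at each fixed positive lag tends to $\int g^2-(\int g)^2$. The graph of the sample autocorrelations, which he calls the dependence plot, then shows a long row of positive bars. He observes this for several Chilean stocks, and removes the effect by estimating $g$ from the raw data.

We ask the inverse question. \emph{Does the spurious plot determine the trade probability that produced it?} One expects a negative answer, because an autocorrelation function discards Fourier phases. Indeed, the limit of the plot is shared by many different increasing probabilities.

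The plot of a finite sample behaves differently, and the answer depends on how accurately it is read. With errors that are a fixed fraction of the usual confidence band, even a smooth increasing $g$ cannot be estimated consistently. With errors that are negligible relative to the band, the whole path of $g(1-g)$ can be estimated up to time reversal, and the first one percent of the bars is asymptotically enough. With errors below a suitable multiple of $1/n$, the complete plot and the number of trade days give back the entire sequence up to reversal, provided that this number is not $n/2$. The first two statements concern independent days. The last is deterministic.

The closest earlier work is on phase retrieval. The ambiguities of an autocorrelation function come from reflecting zeros of the Fourier transform (Walther (1963), Beinert and Plonka (2015)), and we use this device for the limit curve. The idea that noise carries a profile is known in optics. Zolotorev and Stupakov (1996) measure incoherent pulses through the fluctuations of their spectrum, and Gamo (1963) obtains phase information from third-order intensity correlations. Relatedly, the complete triple correlation determines a compactly supported function up to translation (Yellott and Iverson (1992)). In our problem all lags above $\theta n$ are missing, so the triple correlation of distant dates is not observed. We replace it by an argument on extreme eigenvalues, which works for every $\theta>0$. Averaging a function of the periodogram over frequencies follows Freedman and Lane (1980).

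For binary data, recovering $(a_t)$ from the uncentred counts $\sum_ta_ta_{t+h}$ is the turnpike problem. Its solution need not be unique (Bloom (1977), Rosenblatt and Seymour (1982)). Irreducibility theorems for random polynomials, such as the one proved by Breuillard and Varj\'u (2019) under the generalized Riemann hypothesis, give uniqueness for most sequences from all the lags. Uniqueness for every sequence is known from richer data, such as the separate counts of each ordered pair of symbols (Chubb and Yellott (2000)). We show that the routine subtraction of the sample mean already removes every non-trivial ambiguity, unless that mean is $1/2$. The proof goes through the sums $a_t+a_{n+1-t}$, which Acharya et al.\ (2015) use in a different reconstruction problem.

Section \ref{frame} states the results, in order of increasing accuracy. Section \ref{num} illustrates them, and Section \ref{concl} lists what remains open. The proofs follow the references.

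\section{The theoretical framework and recovery results}
\label{frame}

Let $\bar a=n^{-1}\sum_{t=1}^na_t$ and
$$\hat\gamma(h)=\frac1n\sum_{t=1}^{n-h}(a_t-\bar a)(a_{t+h}-\bar a),\qquad \hat\rho(h)=\frac{\hat\gamma(h)}{\hat\gamma(0)}.$$
The numbers $\hat\rho(1),\dots,\hat\rho(n-1)$ are the bars of the dependence plot.\footnote{The centring is not printed in the definition in Ra\"{\i}ssi (2022), but it is used in his equation (2) and in the proof of his Proposition 2.1.} They are set to zero for a constant sequence. Note that $\hat\gamma(0)=\bar a(1-\bar a)$.

Fix $L\geq3$. Let $\mathcal G_L$ be the set of functions $g:[0,1]\to[1/L,1-1/L]$ with total variation at most $L$.

\begin{assumption}[Time-varying probability]\label{A1}
The variables $a_1,\dots,a_n$ are independent, and $P(a_t=1)=g(t/n)$ with $g\in\mathcal G_L$.
\end{assumption}

Every piecewise Lipschitz probability that is bounded away from 0 and 1 lies in some $\mathcal G_L$, so both trends and breaks are covered. We write $\bar g=\int_0^1g$ and $v=g(1-g)$.

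\subsection{The limit curve}

At lags proportional to $n$ the plot follows, up to the factor $\bar g(1-\bar g)$, the curve
$$C_g(u)=\int_0^{1-u}(g(s)-\bar g)(g(s+u)-\bar g)\,ds,\qquad 0\leq u\leq1.$$

\begin{proposition}\label{limit}
(i) Under Assumption \ref{A1},
$$\max_{1\leq h<n}E\{\hat\gamma(h)-C_g(h/n)\}^2=O(n^{-1}).$$
(ii) For every $r\geq1$ and $\delta>0$ there are $2^r$ distinct, smooth, strictly increasing functions $g:[0,1]\to(1/2,2/3)$, within uniform distance $\delta$ of each other, with the same $\bar g$ and the same $C_g$.
\end{proposition}

\subsection{The plot read inside its confidence bands}

Let $X=(\bar a,\hat\rho(1),\dots,\hat\rho(m))$, where $1\leq m=m_n<n$.

\begin{assumption}[Reading errors]\label{A2}
We observe $n$ and $Y=(Y_0,\dots,Y_m)=X+\eta$, where
$$\frac1{m+1}\sum_{h=0}^m\eta_h^2\leq\frac{\varepsilon_n^2}{n}.$$
The random vector $\eta$ is otherwise arbitrary, and may depend on the data.
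\end{assumption}

Thus $\varepsilon_n$ measures the error on the scale of the confidence band. Reversing time leaves $X$ unchanged, so we use the distance
$$d(v_1,v_2)=\min\{\|v_1-v_2\|_{L^1},\ \|v_1-v_2(1-\cdot)\|_{L^1}\}.$$
An estimator $\hat v=\hat v_n(Y)$ is \emph{consistent at} $g$ if $d(\hat v,v)\to0$ in probability for all errors allowed by Assumption \ref{A2}.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] If $\liminf m/n>0$ and $\varepsilon_n\to0$, there is an estimator that is consistent uniformly over $g\in\mathcal G_L$ and over the errors.
\item[(ii)] If $\varepsilon_n\not\to0$, then, whatever $m$, no estimator is consistent at every smooth increasing $g$ with values in $(1/2,2/3)$.
\item[(iii)] If $m/n\to0$ and $\varepsilon_n^2n/m\to\infty$, no estimator is consistent at every $g\in\mathcal G_L$.
\end{itemize}
\end{theorem}

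For a positive fraction of the bars, the condition $\varepsilon_n\to0$ is therefore necessary and sufficient. Taking $\varepsilon_n=(m/n)^{1/4}$ in (iii) shows that (i) is false whenever $m=o(n)$.

The estimator is as follows. Choose $0<\theta<\liminf m/n$, and let $\mathcal D$ be the set of real, even, smooth functions with compact support in $(-\theta,\theta)$. For $\phi\in\mathcal D$, form the lag-window periodogram and its average
$$\widetilde J(\lambda)=Y_0(1-Y_0)\Big\{\phi(0)+2\sum_{h=1}^m\phi(h/n)Y_h\cos h\lambda\Big\},\qquad
\widetilde T(\phi)=\frac1\pi\int_0^\pi e^{i\widetilde J(\lambda)}d\lambda.$$
The window has length proportional to $n$, so the noise is not smoothed out of $\widetilde J$. We show that $\widetilde T(\phi)$ converges to
$$\Psi_v(\phi)=1/\det(I-iK_{v,\phi}),$$
where $K_{v,\phi}$ is the operator on $L^2(0,1)$ with kernel $\sqrt{v(s)}\,\phi(s-t)\sqrt{v(t)}$, and $\det$ is the Fredholm determinant. Fix a sequence $(\phi_l)$ that is dense in $\mathcal D$ for the $C^2$ norm, and a sequence that is dense in $\mathcal G_L$ for the $L^1$ norm. Let $\hat g$ be the first member of the latter that minimizes, to within $1/n$,
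\begin{equation}\label{md}
g\mapsto\sum_{l\geq1}2^{-l}\big|\widetilde T(\phi_l)-\Psi_{g(1-g)}(\phi_l)\big|,
\end{equation}
and put $\hat v=\hat g(1-\hat g)$.

For binary data the variance is tied to the mean, since $|g-1/2|=(1/4-v)^{1/2}$. If $g\geq1/2$ throughout, or $g\leq1/2$ throughout, then
$$1/2+\operatorname{sign}(Y_0-1/2)\,(1/4-\hat v)^{1/2}$$
estimates $g$ consistently up to reversal.

A monotone $L$-Lipschitz probability may also cross $1/2$. Two continuous monotone functions with the same modulus are equal or opposite. Hence minimizing (\ref{md}) over this compact subclass estimates $g$ up to reversal and the change $g\mapsto1-g$. The value of $Y_0$ settles the latter choice when $\bar g\neq1/2$.

\subsection{The exact plot}

The next result makes no assumption on how the sequence was generated.

\begin{theorem}\label{exact}
Let $n\geq3$.
\begin{itemize}
\item[(i)] Suppose that two non-constant binary sequences of length $n$ have the same bars $\hat\rho(1),\dots,\hat\rho(n-1)$. Then they agree up to time reversal and exchange of 0 and 1, or both have mean $1/2$.
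\item[(ii)] Suppose that $\bar a$ is known and $\Delta=\min\{\bar a,1-\bar a,|1-2\bar a|\}>0$. If each of the $n-1$ bars is given with an error smaller than $2\Delta/n$, the sequence can be computed up to reversal in $O(n^2)$ arithmetic operations.
\end{itemize}
\end{theorem}

The exception in (i) cannot occur for odd $n$. It does occur for $n=18$, as shown in Section \ref{num}.

For random sequences, part of the plot is enough. Let $\mathcal H(x)=-x\log_2x-(1-x)\log_2(1-x)$ and $q(s)=g(s)+g(1-s)-2g(s)g(1-s)$, and put
$$H_0=\int_0^1\mathcal H(g(s))\,ds,\qquad H_1=\int_0^{1/2}\mathcal H(q(s))\,ds.$$

\begin{proposition}\label{part}
Suppose that Assumption \ref{A1} holds and that $X$ is observed without error.
\begin{itemize}
\item[(i)] If $\liminf m/n>1-H_1$, a polynomial-time algorithm, which does not use $g$, returns the sequence up to reversal with probability tending to one.
\item[(ii)] If $\limsup(m\log_2n)/n<2H_0$, every rule for doing so succeeds with probability tending to zero.
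\end{itemize}
\end{proposition}

For instance, if $1/4\leq g\leq3/4$, then $3/8\leq q\leq5/8$, and the first $0.53n$ bars are enough.

\section{Numerical illustrations}
\label{num}

The figures in this section come from direct calculation. No simulations are reported.

\subsection{Short sequences}

The sets $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$ of Bloom (1977) have the same differences. Their indicator sequences, of length 18, thus have the same uncentred counts. By formula (\ref{key}) below, their dependence plots differ at lag 6.

In contrast, the sequences
$$110\,001\,110\,110\,001\,001\qquad\mbox{and}\qquad011\,100\,011\,011\,100\,100$$
have mean $1/2$ and the same plot, and are not related by reversal or exchange of symbols. To see that the plots agree, let $V(z)=1-z+z^2+z^3-z^4-z^5$. The generating polynomials of $2a_t-1$ are $(1+z-z^2)V(z^3)$ and $(-1+z+z^2)V(z^3)$, which have the same modulus on the unit circle.

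\subsection{The design and the stocks of Ra\"{\i}ssi (2022)}

In the time-varying Monte Carlo design of that paper, $g$ rises linearly from 0.4 to 0.8 over $[0.4,0.6]$ and is constant on either side. It is monotone and Lipschitz with $\bar g=0.6$, so the remark after Theorem \ref{main} applies. Moreover $0.48\leq q\leq0.56$, so the first $0.51n$ exact bars asymptotically determine the simulated sequence up to reversal.

For the eight stocks in Table 1 of that paper, the reported $n$ and $\bar a$ give $2\Delta/n>10^{-5}$. A complete plot printed to five decimals, together with the number of trade days, would therefore disclose the trading calendar of each stock up to reversal. For Lipigas ($n=896$, $\bar a\approx0.57$), four decimals suffice.

\section{Conclusion}
\label{concl}

The smooth part of a spurious dependence plot does not identify the trend behind it. For independent days, the fluctuations around that part identify $|g-1/2|$ up to reversal. The last digits of the bars identify the data themselves when $\bar a\neq1/2$, so a precise correlogram of confidential binary records should be treated as confidential too.

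Several points remain open. We give no rate for the estimator in Theorem \ref{main}, which is not meant to replace kernel smoothing when the raw data are available. We do not extend it to dependent days, or recover the sign of $g-1/2$ in general at that accuracy. Finally, Proposition \ref{part} leaves a factor of order $\log n$ between the necessary and the sufficient numbers of bars.

\section*{References}
\begin{description}
\item[]{\sc Acharya, J., Das, H., Milenkovic, O., Orlitsky, A., and Pan, S.} (2015) String reconstruction from substring compositions. \textit{SIAM Journal on Discrete Mathematics} 29, 1340--1371.
\item[]{\sc Beinert, R., and Plonka, G.} (2015) Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. \textit{Journal of Fourier Analysis and Applications} 21, 1169--1198.
\item[]{\sc Bloom, G.S.} (1977) A counterexample to a theorem of S. Piccard. \textit{Journal of Combinatorial Theory A} 22, 378--379.
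\item[]{\sc Breuillard, E., and Varj\'u, P.P.} (2019) Irreducibility of random polynomials of large degree. \textit{Acta Mathematica} 223, 195--249.
\item[]{\sc Chubb, C., and Yellott, J.I.} (2000) Every discrete, finite image is uniquely determined by its dipole histogram. \textit{Vision Research} 40, 485--492.
\item[]{\sc Freedman, D., and Lane, D.} (1980) The empirical distribution of Fourier coefficients. \textit{Annals of Statistics} 8, 1244--1251.
\item[]{\sc Gamo, H.} (1963) Triple correlator of photoelectric fluctuations as a spectroscopic tool. \textit{Journal of Applied Physics} 34, 875--876.
\item[]{\sc Mikosch, T., and St\u{a}ric\u{a}, C.} (2004) Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \textit{Review of Economics and Statistics} 86, 378--390.
\item[]{\sc Ra\"{\i}ssi, H.} (2022) On the dependence structure of the trade/no trade sequence of illiquid assets. arXiv:2203.08223.
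\item[]{\sc Rosenblatt, J., and Seymour, P.D.} (1982) The structure of homometric sets. \textit{SIAM Journal on Algebraic and Discrete Methods} 3, 343--350.
\item[]{\sc Rudin, W.} (1987) \textit{Real and Complex Analysis}. 3rd edition, McGraw-Hill, New York.
\item[]{\sc Walther, A.} (1963) The question of phase retrieval in optics. \textit{Optica Acta} 10, 41--49.
\item[]{\sc Yellott, J.I., and Iverson, G.J.} (1992) Uniqueness properties of higher-order autocorrelation functions. \textit{Journal of the Optical Society of America A} 9, 388--404.
\item[]{\sc Zolotorev, M.S., and Stupakov, G.V.} (1996) Fluctuational interferometry for measurement of short pulses of incoherent radiation. Report SLAC-PUB-7132.
\end{description}

\section*{Proofs}

We write $p_t=P(a_t=1)$ and $\mathcal Ff(\xi)=\int f(s)e^{-i\xi s}ds$. Functions on $[0,1]$ are extended by zero.

\begin{proof}[Proof of Proposition \ref{limit}]
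(i) Write $a_t=\mathbf 1\{U_t\leq p_t\}$ with independent uniform variables $U_t$. Let $\Pi$ be the $n\times n$ centring matrix. For $h\geq1$, let $\Sigma_h$ have entries $1/2$ where $|s-t|=h$ and zero elsewhere. Then
$$n\hat\gamma(h)=\sum_{s,t}M_{st}a_sa_t,\qquad M=\Pi\Sigma_h\Pi.$$
The matrix $M$ is symmetric, its absolute row sums are at most 4, and $|M_{tt}|\leq3/n$. The step function with values $p_t$ is within $L/n$ of $g$ in $L^1$. Hence, uniformly in $h$,
\begin{equation}\label{bias}
E\hat\gamma(h)=\frac1n\sum_{s,t}M_{st}p_sp_t+O(n^{-1})=C_g(h/n)+O(n^{-1}).
\end{equation}
Let $\zeta_{st}$ be any bounded function of $(U_s,U_t)$. Two such variables are independent unless they share an index. The pairs sharing an index with $(s,t)$ have total absolute weight at most 16 in $M$. Therefore
\begin{equation}\label{var}
\operatorname{Var}\Big(\frac1n\sum_{s,t}M_{st}\zeta_{st}\Big)\leq\frac{64}n\max_{s,t}E\zeta_{st}^2.
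\end{equation}
Taking $\zeta_{st}=a_sa_t$ proves (i).

(ii) Let $f(s)=s-1/2$ on $[0,1]$, and let $\omega_1<\dots<\omega_r$ be positive roots of $\tan(\omega/2)=\omega/2$. Direct integration gives $\mathcal Ff(\pm\omega_j)=0$. With $D=d/ds$, let $\psi$ be the solution of $\prod_j(D^2+\omega_j^2)\psi=f$ that vanishes for $s\leq0$. It is a linear combination of the functions $\int_0^s\sin(\omega_j(s-t))f(t)dt$, so it also vanishes for $s\geq1$. It belongs to $C^{2r-1}(\mathbb R)$, is smooth on $[0,1]$, and has integral zero.

For $\sigma\in\{-1,1\}^r$ and small $\kappa>0$, put
$$f_\sigma=\prod_{j=1}^r(D^2+\sigma_j\kappa D+\omega_j^2)\psi.$$
These functions have integral zero. They are distinct, because the polynomials in $D$ are. The function
$$|\mathcal Ff_\sigma(\xi)|^2=|\mathcal F\psi(\xi)|^2\prod_j\{(\omega_j^2-\xi^2)^2+\kappa^2\xi^2\}$$
does not depend on $\sigma$, so they have the same autocorrelation. Finally, $f_\sigma\to f$ in $C^1[0,1]$ as $\kappa\to0$. For small $\kappa$, the functions $3/5+f_\sigma/10$ have all the required properties.
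\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
\emph{Step 1: convergence of $\widetilde T(\phi)$.} To obtain uniformity, let the probability at sample size $n$ be $g_n\in\mathcal G_L$, with $g_n\to g\in\mathcal G_L$ in $L^1$. Fix $\phi\in\mathcal D$ and expand $\phi(u)=\sum_jc_je^{i\pi ju}$ on $[-1,1]$. The $c_j$ are real, and $\sum|c_j|$ is bounded by a constant times the $C^2$ norm of $\phi$.

Let $J$ and $T$ denote $\widetilde J$ and $\widetilde T(\phi)$ computed from $X$ in place of $Y$. Put $z_n(\mu)=n^{-1/2}\sum_t(a_t-\bar a)e^{it\mu}$. Then $|z_n(\mu)|^2=\sum_{|h|<n}\hat\gamma(|h|)e^{ih\mu}$. Once $m\geq\theta n$, it follows that
\begin{equation}\label{J}
J(\lambda)=\sum_jc_j|z_n(\lambda+\pi j/n)|^2,\qquad\frac1\pi\int_0^\pi|z_n(\lambda+\pi j/n)|^2d\lambda\leq2\hat\gamma(0).
\end{equation}
In particular, the expression in braces in the definition of $J$ is bounded in $L^1(d\lambda)$, uniformly in the data. We have $\sum\eta_h^2\leq\varepsilon_n^2$. By Parseval's identity, the errors change that expression by $O(\varepsilon_n)$ in $L^2(d\lambda)$. They change the factor in front of it by $O(\varepsilon_n)$. Thus $\widetilde T(\phi)-T=O(\varepsilon_n)$.

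If $|b_t|\leq1$ and $\sum|b_{t+1}-b_t|\leq L$, summation by parts gives
\begin{equation}\label{abel}
\Big|\sum_{t=1}^nb_te^{it\mu}\Big|\leq\frac{1+L}{|\sin(\mu/2)|}.
\end{equation}
Fix distinct $\lambda,\lambda'\in(0,\pi)$, and consider finitely many frequencies $\mu$ of the form $\lambda+\pi j/n$ or $\lambda'+\pi j/n$. By (\ref{abel}) with $b_t=p_t-\bar a$,
$$z_n(\mu)=n^{-1/2}\sum_t(a_t-p_t)e^{it\mu}+O(n^{-1/2}).$$
The covariances and pseudo-covariances of the leading terms are
$$n^{-1}\sum_tp_t(1-p_t)e^{it(\mu\mp\mu')}.$$
By (\ref{abel}), they all vanish in the limit, except the covariances with $\mu-\mu'=\pi(j-j')/n$. These tend to $\int_0^1v(s)e^{i\pi(j-j')s}ds$. By Lindeberg's theorem, the two families converge jointly to independent copies of a circular complex Gaussian family $(Z_j)$ with these covariances.

Let $Q=\sum_jc_j|Z_j|^2$. Suppose first that the series for $J$ and $Q$ are truncated at $|j|\leq j_0$. Dominated convergence in $\lambda$ and $(\lambda,\lambda')$ gives $ET\to Ee^{iQ}$ and $E|T|^2\to|Ee^{iQ}|^2$. By (\ref{J}) and $E|Z_j|^2\leq1/4$, the truncation changes each of $T$ and $Ee^{iQ}$ by at most $\sum_{|j|>j_0}|c_j|$. Hence $\widetilde T(\phi)\to Ee^{iQ}$ in probability. The same bounds show that $Ee^{iQ}$ is continuous in $v$ for the $L^1$ norm and in $\phi$ for the $C^2$ norm.

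With $u_j(s)=\sqrt{v(s)}e^{i\pi js}$, we have $EZ_j\overline{Z_{j'}}=\langle u_j,u_{j'}\rangle$ and $K_{v,\phi}=\sum_jc_j\langle\cdot,u_j\rangle u_j$. This series converges in trace norm. Diagonalizing its finite sums and passing to the limit gives $Ee^{iQ}=\Psi_v(\phi)$.

\medskip
\emph{Step 2: from windows to polynomials.} Call a quantity \emph{identified} if it depends on $v$ only through $(\Psi_v(\phi_l))_{l\geq1}$. By continuity, $\Psi_v(\tau\phi)$ is identified for all $\phi\in\mathcal D$ and real $\tau$. So is the entire function $\tau\mapsto\det(I-i\tau K_{v,\phi})$, and so are the non-zero eigenvalues of $K_{v,\phi}$.

Put $w=1/v$, which is bounded above and below. Let
$$\mathcal B=\Big\{f\in L^2(0,1):\int_0^1w|f|^2\leq1\Big\}.$$
This set is compact and metrizable in the weak topology. For a real function $R$ that is bounded above, define
$$F_R(f)=\frac1{2\pi}\int R(\xi)|\mathcal Ff(\xi)|^2d\xi\in[-\infty,\infty),\qquad\Lambda(R)=\sup_{f\in\mathcal B}F_R(f).$$
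The substitution $f=\sqrt v\,u$ gives $\Lambda(\mathcal F\phi)=\sup_{\|u\|_2\leq1}\langle K_{v,\phi}u,u\rangle$, which is identified.

Now let $R$ be a real even polynomial tending to $-\infty$. We claim that $\Lambda(R)$ is identified. Choose $\chi\in\mathcal D$ with $0\leq\mathcal F\chi\leq1=\mathcal F\chi(0)$, for example the convolution square of a narrow, even, smooth density. For integers $b\geq1$, the function $R_b(\xi)=R(\xi)\mathcal F\chi(\xi/b)$ is the Fourier transform of a member of $\mathcal D$. Dominated convergence, applied to each $f$ with $F_R(f)>-\infty$, gives $\liminf_b\Lambda(R_b)\geq\Lambda(R)$.

Conversely, suppose that $f_b\to f$ weakly in $\mathcal B$. Then $\mathcal Ff_b\to\mathcal Ff$ pointwise and boundedly. The positive part of $R$ has compact support. Dominated convergence for that part, and Fatou's lemma for the negative part, give $\limsup_bF_{R_b}(f_b)\leq F_R(f)$. Applied along subsequences of near-maximizers, this gives $\Lambda(R_b)\to\Lambda(R)$ and proves the claim. The same argument shows that $F_R$ is weakly upper semicontinuous on $\mathcal B$.

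\medskip
\emph{Step 3: isolating a plane.} Fix an odd integer $k\geq3$ and put
$$R_0(\xi)=-(1+\xi^2)^{(k-3)/2}\prod_{j=1,3,\dots,k}(\xi^2-\pi^2j^2).$$
This polynomial has degree $2k-2$. So $F_{R_0}(f)$ is finite exactly when the zero extension of $f$ lies in the Sobolev space $H^{k-1}(\mathbb R)$. The functions $e^{i\pi js}$, with $j$ odd, form an orthonormal basis of $L^2(0,1)$. For such $f$ and $0\leq\ell\leq k-1$, the two Parseval identities give
$$\frac1{2\pi}\int\xi^{2\ell}|\mathcal Ff(\xi)|^2d\xi=\|f^{(\ell)}\|_2^2=\sum_{j\ \mathrm{odd}}(\pi j)^{2\ell}|\mathcal Ff(\pi j)|^2.$$
Consequently
$$F_{R_0}(f)=\sum_{j\ \mathrm{odd}}R_0(\pi j)|\mathcal Ff(\pi j)|^2\leq0.$$
Equality requires $f(s)=e^{-i\pi ks}W(e^{2\pi is})$ on $[0,1]$, for a polynomial $W$ of degree at most $k$. Such a function is in $H^{k-1}(\mathbb R)$ exactly when $(z-1)^{k-1}$ divides $W(z)$. The zero set of $F_{R_0}$ is therefore a complex plane $\mathcal E$. It is spanned by
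$$e(s)=\sin^k(\pi s)\quad\mbox{and its derivative }e'(s).$$

Let $R_1(\xi)=x+y\xi^2$ with $x,y$ real. As $\tau\uparrow\infty$, the functions $F_{R_1+\tau R_0}$ decrease to $F_{R_1}$ on $\mathcal E$, where the integral defining $F_{R_1}$ converges, and to $-\infty$ elsewhere. They are upper semicontinuous on the compact set $\mathcal B$, so their maxima converge to the maximum of the limit. By Step 2, $\max_{\mathcal E\cap\mathcal B}F_{R_1}$ is identified.

Let $\nu_\ell=(2\pi)^{-1}\int\xi^\ell|\mathcal Fe|^2d\xi$ for $\ell=0,2,4$. Since $|\mathcal Fe|$ is even,
$$F_{R_1}(\alpha e+\beta e')=(x\nu_0+y\nu_2)|\alpha|^2+(x\nu_2+y\nu_4)|\beta|^2.$$
As $\nu_0\nu_4>\nu_2^2$, the two coefficients can be any real numbers $x_1,x_2$. Put
$$G_{00}=\int we^2,\qquad G_{01}=\int wee',\qquad G_{11}=\int w(e')^2.$$
We have identified, for all $x_1,x_2$,
$$\max\big\{x_1|\alpha|^2+x_2|\beta|^2:\ G_{00}|\alpha|^2+2G_{01}\operatorname{Re}(\alpha\bar\beta)+G_{11}|\beta|^2\leq1\big\}.$$
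With $x_1=1$ and $x_2\to-\infty$, this tends to $1/G_{00}$. With the roles exchanged, it tends to $1/G_{11}$. At $(x_1,x_2)=(1,0)$ it equals $1/(G_{00}-G_{01}^2/G_{11})$. So $G_{00}$ and $|G_{01}|$ are identified.

\medskip
\emph{Step 4: identification of $v$.} Put $w^\pm(s)=w(s)\pm w(1-s)$. By Step 3, the numbers
$$\int_0^{1/2}w^+(s)\sin^{2k}(\pi s)\,ds\qquad\mbox{and}\qquad\Big|\int_0^{1/2}w^-(s)\sin^{2k-1}(\pi s)\cos(\pi s)\,ds\Big|$$
are identified for all odd $k\geq3$. We use the M\"untz theorem (Rudin (1987), Theorem 15.26) in the following form. A finite signed measure on $(0,1]$ is zero if its moments vanish for a set of positive integer orders whose reciprocals have a divergent sum.

Suppose that $\Psi_{v_1}(\phi_l)=\Psi_{v_2}(\phi_l)$ for all $l$. With $\sin\pi s$ as the variable, the first family of numbers gives $w_1^+=w_2^+$ almost everywhere. In the second family, the integrals for $w_1$ and $w_2$ agree up to a sign that may depend on $k$. One sign occurs on a set with $\sum1/k=\infty$. Hence $w_1^-=w_2^-$ almost everywhere, or $w_1^-=-w_2^-$ almost everywhere. In both cases $d(v_1,v_2)=0$.

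\medskip
\emph{Step 5: consistency.} By Helly's theorem, $\mathcal G_L$ is compact in $L^1$. If uniform consistency failed, it would fail along a subsequence with $g_n\to g$, as in Step 1. Along it, the criterion (\ref{md}) tends to zero in probability at $g$, and hence at $\hat g$. Thus
$$\sum_l2^{-l}|\Psi_{\hat v}(\phi_l)-\Psi_v(\phi_l)|\to0\quad\mbox{in probability}.$$
By continuity, compactness and Step 4, this sum is bounded away from zero on $\{d(\hat v,v)\geq\delta\}$ for each $\delta>0$. So $d(\hat v,g_n(1-g_n))\to0$ in probability, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
It suffices to find two probabilities $g$ and $g^\circ$ with $d(v,v^\circ)>0$, and a coupling such that
\begin{equation}\label{couple}
P\Big(\frac{\|X-X^\circ\|^2}{m+1}\leq\frac{\varepsilon_n^2}n\Big)\geq\frac12
\end{equation}
for infinitely many $n$. Indeed, report $Y=X$ under $g$. Under $g^\circ$, report $X$ on the event in (\ref{couple}) and $X^\circ$ otherwise. Both reports satisfy Assumption \ref{A2}. They coincide with probability at least $1/2$, so no estimator is consistent at both probabilities.

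(ii) Suppose that $\varepsilon_n\geq\varepsilon>0$ infinitely often. Take two functions $g,g^\circ$ from the construction in Proposition \ref{limit}(ii). They are distinct, strictly increasing and larger than $1/2$, so $d(v,v^\circ)>0$. Generate both sequences from the same $U_t$, so that $P(a_t\neq a_t^\circ)\leq\delta$. By (\ref{bias}), and by (\ref{var}) with $\zeta_{st}=a_sa_t-a_s^\circ a_t^\circ$,
$$E\{\hat\gamma(h)-\hat\gamma^\circ(h)\}^2\leq128\delta/n+O(n^{-2})$$
uniformly in $h\geq1$. Also $E(\bar a-\bar a^\circ)^2\leq\delta/n+O(n^{-2})$. With probability tending to one $\hat\gamma(0)\geq1/5$, and then
$$|\hat\rho(h)-\hat\rho^\circ(h)|\leq5|\hat\gamma(h)-\hat\gamma^\circ(h)|+5|\bar a-\bar a^\circ|.$$
Markov's inequality gives (\ref{couple}) when $\delta$ is a small enough multiple of $\varepsilon^2$.

(iii) Let $g=\frac35+\frac1{20}\mathbf 1_{(1/5,2/5]}$ and $g^\circ=\frac35+\frac1{20}\mathbf 1_{(2/5,3/5]}$. For $n$ divisible by 5, obtain $(a_t^\circ)$ by shifting $(a_t)$ cyclically by $n/5$ days. The sample means agree, and so do the circular autocovariances. Hence, with $t'=n-h+t$,
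$$n\{\hat\gamma^\circ(h)-\hat\gamma(h)\}=\sum_{t=1}^h(a_ta_{t'}-a_t^\circ a_{t'}^\circ)-\bar a\sum_{t=1}^h(a_t+a_{t'}-a_t^\circ-a_{t'}^\circ).$$
For $h\leq n/10$, the two sums involve $4h$ distinct days, each with trade probability $3/5$. Both are centred and have variance $O(h)$. Therefore $\|X-X^\circ\|^2/(m+1)=O_p(m/n^2)$. This is $o_p(\varepsilon_n^2/n)$, which gives (\ref{couple}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
We begin with (ii). Let $N_h=\sum_{t=1}^{n-h}a_ta_{t+h}$ and $s_t=a_t+a_{n+1-t}\in\{0,1,2\}$. Expanding the definition of $\hat\gamma(h)$ gives
\begin{equation}\label{key}
n\bar a(1-\bar a)\hat\rho(h)+(n+h)\bar a^2=N_h+\bar a(s_1+\dots+s_h).
\end{equation}
The left-hand side is known with an error smaller than $\Delta/2$. For distinct pairs $(N,s)\in\mathbb Z\times\{0,1,2\}$, the numbers $N+\bar as$ are at least $\Delta$ apart. So, once $s_1,\dots,s_{h-1}$ are known, rounding in (\ref{key}) gives both $N_h$ and $s_h$. By induction we obtain all of them, together with $N_0=n\bar a$ and $s_n=s_1$.

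Let $A(z)=\sum_ta_tz^{t-1}$ and $A^*(z)=z^{n-1}A(1/z)$. We now know
$$S=A+A^*=\sum_ts_tz^{t-1}\qquad\mbox{and}\qquad AA^*=\sum_{|h|<n}N_{|h|}z^{n-1+h}.$$
Hence we know $(A-A^*)^2=S^2-4AA^*$. Its polynomial square root is unique up to sign, and can be computed coefficient by coefficient in $O(n^2)$ operations. This gives the pair $\{A,A^*\}$.

(i) Exchanging 0 and 1 does not change the plot. By (ii), it therefore suffices to show that two sequences with the same plot satisfy $\bar a^\circ\in\{\bar a,1-\bar a\}$. Let $O_h$ be the number of pairs of zeros at distance $h$. Checking the four possible pairs of symbols gives
$$x_h:=n\hat\rho(h)+n-h=\frac{N_h}{\bar a}+\frac{O_h}{1-\bar a}.$$
As $n\geq3$, there is a largest $h\geq1$ with $x_h>0$. At that lag $N_h,O_h\leq1$, since two pairs of the same symbol would produce a more distant pair. So $1/x_h$ is one of $\bar a$, $1-\bar a$ and $\bar a(1-\bar a)$. The same holds for the second sequence.

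Suppose that $\bar a^\circ\notin\{\bar a,1-\bar a\}$. After exchanging the sequences or the symbols if necessary, we must have $\bar a^\circ=\bar a(1-\bar a)$. Write $\bar a=j/b$ in lowest terms and $c=j(b-j)$. Then $\bar a^\circ=c/b^2$, and $c$ is coprime to $b$. The first sequence shows that $cx_h$ is an integer for every $h\geq1$. The second gives
$$cx_h=b^2N_h^\circ+\frac{cb^2}{b^2-c}\,O_h^\circ.$$
The integer $b^2-c\geq3$ is coprime to $cb^2$, so it divides every $O_h^\circ$. However, the second sequence has at least $3n/4>2$ zeros, and $O_h^\circ=1$ when $h$ is the distance between the first and the last of them. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{part}]
We use the following standard fact twice. Take at most $n$ independent bits, with parameters in $[1/L,1-1/L]$ and total entropy $Hn+o(n)$ bits. For fixed $\delta>0$, any deterministic set of at most $2^{(H-\delta)n}$ outcomes has probability tending to zero, uniformly in the set. This follows from Chebyshev's inequality for the log-probability of the outcome.

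(i) Since $H_1\leq1/2$, we have $m>n/2$ for large $n$. By the central limit theorem, $\bar a\notin\{0,1/2,1\}$ with probability tending to one. In that case (\ref{key}) gives $N_0,\dots,N_m$ and $s_1,\dots,s_m$, and hence all of $S$.

Reduce modulo 2. The algorithm solves the following equations for $B\in\mathbb F_2[z]$ of degree less than $n$:
$$B+B^*=S,\qquad[z^{n-1+h}](B^2+SB)=N_{|h|}\quad(|h|\leq m),$$
where $[z^j]$ extracts a coefficient. Squaring is linear over $\mathbb F_2$, so this is a linear system. Both $A$ and $A^*$ solve it.

Suppose that there is another solution $B$. Then $B_1=B+A$ and $B_2=B+A^*$ are non-zero, with $B_1^*=B_1$, $B_2^*=B_2$ and $B_1+B_2=S$. Their product is $B^2+SB+AA^*$. Its coefficients are symmetric about degree $n-1$, and vanish within distance $m$ of that degree. So there are at most $2^{n-1-m}$ possible products.

A non-zero polynomial over $\mathbb F_2$ of degree less than $2n$ has $2^{o(n)}$ divisors. To see this, let its irreducible factors have degrees $d_j$ and multiplicities $e_j$, and fix $\delta>0$. In the product $\prod_j(e_j+1)2^{-\delta e_jd_j}$, the factors with $d_j\geq1/\delta$ are at most 1. The others are bounded in size and in number in terms of $\delta$.

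Hence a further solution can exist only if $S$ modulo 2 belongs to a deterministic set of size $2^{n-m+o(n)}$. This polynomial corresponds to the bits $s_t\bmod2$ for $t\leq n/2$. They are independent, with total entropy $H_1n+o(n)$, so the fact above proves (i).

(ii) By (\ref{key}), $X$ is a function of $(\bar a,s_1,\dots,s_m,N_1,\dots,N_m)$. Changing one day changes $N_h$ by at most 2. The bounded differences inequality gives
$$P(|N_h-EN_h|>\sqrt n\log n)\leq2\exp\{-(\log n)^2/2\}.$$
So, with probability tending to one, $X$ lies in a deterministic set of size at most
$$(n+1)3^m(2\sqrt n\log n+1)^m=2^{(m\log_2n)/2+o(n)}.$$
For each value of $X$, a rule succeeds on at most two sequences. The sequence has entropy $H_0n+o(n)$, so the fact above proves (ii).
\end{proof}

\end{document}
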